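# A short proof of asymptotic normality for extrinsic regression on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem of Lin, St. Thomas, Zhu and Dunson for kernel regression with manifold-valued responses. After a small shift of the residual, the numerator and denominator of the estimator are described by one sum. The characteristic function of that sum is governed by one integral, whose limit follows from dominated convergence. No central limit theorem or law of large numbers is quoted, and no moment above the second is used. The theorem as originally printed needs corrections to its centering and hypotheses, which we justify by examples. The corrected theorem holds for all bandwidths with $H\to0$ and $n|H|\to\infty$, and it determines exactly when the printed centering is valid.

**Keywords:** Asymptotic normality; Characteristic function; Embedded manifold; Extrinsic regression; Kernel smoothing.

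## 1. Introduction

Directions, shapes and subspaces are common responses in regression problems, and none of them can be averaged within the space where it lies. The extrinsic method of Lin et al. (2015) places such responses in a Euclidean space, takes a kernel average there, and returns to the manifold by nearest-point projection. Their main theorem, Theorem 4.1, says that the estimate is asymptotically normal, with an explicit bias and covariance. Normal limits for extrinsic means without predictors were obtained by Hendriks and Landsman (1998) and Bhattacharya and Patrangenaru (2005). Miyazaki and Im (2026) give a recent treatment of intrinsic regression.

The projection is handled by the delta method, so the work lies in the kernel average, which is a ratio of two random sums. Its asymptotic normality goes back at least to Schuster (1972). Lin et al. (2015) compute moments of the numerator entry by entry, then quote the consistency of the denominator and a central limit theorem. The simplest complete proof known to us is the textbook one (Bierens, 1987; Li and Racine, 2007). It splits the numerator into bias, noise and design fluctuation. Besides a Taylor expansion for the bias, it needs three probabilistic arguments:

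1. a triangular-array central limit theorem for the noise;
2. a variance bound for the design fluctuation;
3. a law of large numbers for the denominator.

Recent work on more general designs also treats the numerator and denominator separately (Schafgans and Zinde-Walsh, 2026).

We replace these three arguments by the single identity (A.3). The responses are centered at the ratio of the expected numerator to the expected denominator, so that the numerator has mean zero and need not be split. Adding $s/\sqrt{n|H|}$ to each residual then brings the denominator into the same sum. In the characteristic function, the linear term gives the limit of the denominator and the quadratic term gives the Gaussian law.

The ingredients are classical. The same center appears in Masry (2005) and Ferraty et al. (2007). Rescaling a kernel integral is the method of Parzen (1962), and the bias expansion is the usual one. The expansion of the exponential and the accompanying truncation come from the standard proof of the central limit theorem (Billingsley, 1995, Section 27). Our contribution is to combine them so that the three separate arguments become unnecessary.

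Section 2 recalls the estimator and the printed statement. Section 3 shows by examples where that statement must be corrected. Section 4 gives the theorem, and the Appendix contains the proofs.

## 2. Extrinsic kernel regression on manifolds

Let $J:M\to\mathbb R^D$ be an embedding of a $d$-dimensional manifold, and let $\mathcal P$ be the nearest-point projection onto $J(M)$. The data $(x_\ell,y_\ell)$, $\ell=1,\dots,n$, are independent copies of $(X,Y)\in\mathbb R^m\times M$, and $X$ has density $f$. Put $W=J(Y)$, and write $E_u$ for expectation under a fixed version of the conditional law given $X=u$. We assume $E_u\|W\|^2<\infty$, and denote the conditional mean and covariance of $W$ by $\mu(u)$ and $\Sigma(u)$.

Let $K(v)=K_1(v_1)\cdots K_m(v_m)$ be a product of symmetric real-valued kernels, each with integral one, and put $\kappa_j=\int t^2K_j(t)\,dt$. For bandwidths depending on $n$, write
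$$
H=\operatorname{Diag}(h_1,\dots,h_m),\qquad h=\max_j h_j,\qquad N=n|H|=nh_1\cdots h_m .
$$
Fix $x$ and put $k=K(H^{-1}(X-x))$. Let $k_\ell$ and $W_\ell$ be the values of $k$ and $W$ at the $\ell$th observation. The kernel average and the extrinsic estimate are
$$
\widehat F(x)=\frac{\sum_\ell k_\ell W_\ell}{\sum_\ell k_\ell},\qquad
\widehat F_E(x)=J^{-1}\big(\mathcal P(\widehat F(x))\big).
$$
They may be assigned arbitrary values when undefined. Under our conditions this happens with probability tending to zero.

The exact center and its second-order approximation are
$$
\mu_H=\frac{E[kW]}{E[k]},\qquad \widetilde\mu=\mu(x)+\frac{Z}{f(x)},
$$
where
$$
Z=\sum_{j=1}^m h_j^2\kappa_j\Big(\partial_jf(x)\,\partial_j\mu(x)+\tfrac12 f(x)\,\partial_j^2\mu(x)\Big).\tag{2.1}
$$
We regard $d_c\mathcal P$ as a $D\times D$ Jacobian matrix and set
$$
A=d_{\mu(x)}\mathcal P,\qquad
\bar\Sigma=\frac{\Sigma(x)\int K^2}{f(x)},\qquad
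\widetilde\Sigma=A\bar\Sigma A^T .
$$
Theorem 4.1 of Lin et al. (2015) asserts that, when $N\to\infty$,
$$
\sqrt N\,d_{c_n}\mathcal P\big(\widehat F(x)-c_n\big)\xrightarrow{L}\mathcal N(0,\widetilde\Sigma),\tag{2.2}
$$
where $\xrightarrow{L}$ denotes convergence in distribution. Their center $c_n$, which we call $\mu^\dagger$, is $\widetilde\mu$ with $\sum_{j'}\partial_j\partial_{j'}\mu$ in place of $\partial_j^2\mu$ in (2.1).

**Remark 2.1.** The original statement evaluates the limiting covariance, and assumes smoothness of $\mathcal P$, at a center that moves with $n$. A limit law cannot depend on $n$, so we read both at the limit point $\mu(x)$. That statement also uses tangent coordinates. To recover them, let the $D\times d$ matrix $Q(q)$ be a continuous local orthonormal frame of $J(M)$, and multiply (2.2) by $Q(\mathcal P(c_n))^T$. The covariance becomes $B^T\bar\Sigma B$ with $B=A^TQ(\mathcal P(\mu(x)))$, which is the printed form.

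## 3. Examples

Read literally, the printed statement is false, even for $M=\mathbb R$ with $J$ and $\mathcal P$ the identity. Throughout this section $x=0$ and $Y=\zeta+\varepsilon$, where $\varepsilon$ is standard normal and independent of $(X,\zeta)$. Put $\sigma^2=\int K^2/f(0)$.

In the first three examples, $K$ is uniform on $[-1,1]^m$. The density $f$ is smooth, supported in $[-1,1]^m$, and equal to a positive constant near $0$. The normal limits come from Theorem 4.1 below, whose proof does not use this section.

**Example 3.1 (The mixed derivatives must be removed).** Take $m=2$, $\zeta=X_1X_2$ and $h_1=h_2=n^{-1/6}$. Then $\mu_H=0$ by symmetry, while $\mu^\dagger=h^2/3$. Since $\sqrt N h^2=1$, the printed statistic converges to $\mathcal N(-1/3,\sigma^2)$.

**Example 3.2 (The bias remainder cannot always be dropped).** Take $m=1$, $\zeta=X^4$ and $h=n^{-1/9}$. Then $\mu^\dagger=\widetilde\mu=0$, while $\mu_H=h^4/5$. Since $\sqrt N h^4=1$, the printed statistic converges to $\mathcal N(1/5,\sigma^2)$.

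**Example 3.3 (Second moments need regularity at $x$).** Take $m=1$ and $h=n^{-1/2}$. Given $X=u$ with $0<|u|\le1$, let $\zeta=\pm1/u$ with probability $u^2/2$ each, and let $\zeta=0$ otherwise. For all other $u$, let $\zeta$ be a fair random sign. Then $\mu\equiv0$ and $\Sigma\equiv2$.

The probability that some observation in $[-h,h]$ has $\zeta\ne0$ is $O(nh^3)$, which tends to zero. The limit is therefore $\mathcal N(0,\sigma^2)$, whereas (2.2) predicts $\mathcal N(0,2\sigma^2)$. Here uniform integrability fails.

Continuity of $\Sigma$ cannot simply be omitted either. Changing the conditional variance at the single point $x$ changes $\widetilde\Sigma$ without changing the law of the data.

**Example 3.4 (Distant observations need a bound).** Let $f$ and $K$ be the standard normal density, and take $\zeta=\exp(e^{X^2})$ and $h=n^{-1/5}$. All conditional moments are finite. Since $nP(X^2\ge\log n)\to\infty$, some $x_\ell^2$ exceeds $\log n$ with probability tending to one. That observation has weight at least $n^{-1}\exp(-n^{2/5}x_\ell^2/2)$. The weighted average of the positive numbers $\zeta_\ell$ is then at least
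$$
n^{-1}\exp\big(n-\tfrac12n^{2/5}\log n\big).
$$
The weighted average of the $\varepsilon_\ell$ tends to zero in probability, so $\widehat F(0)\to\infty$ in probability.

## 4. Asymptotic properties of the estimator

We use the following conditions.

- **(C1)** $h\to0$, $N\to\infty$, $\int(1+\|v\|^2)|K(v)|\,dv<\infty$ and $\int K^2<\infty$.
- **(C2)** At $x$, the density $f$ is positive and differentiable, and $\mu$ is twice differentiable. Near $\mu(x)$, the projection $\mathcal P$ is single-valued and continuously differentiable.
- **(C3)** The function $u\mapsto f(u)\,E_u(1+\|W\|^2)$ is bounded.
- **(C4)** $\Sigma$ is continuous at $x$, and $\lim_{L\to\infty}\limsup_{u\to x}\tau_L(u)=0$, where $\tau_L(u)=E_u\big[\|W\|^2\,1\{\|W\|>L\}\big]$.

Conditions (C1) and (C2) are stated or implicit in the original theorem and its formulas. Conditions (C3) and (C4) supplement its assumption of finite second moments. Examples 3.4 and 3.3 show that neither can be deleted.

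**Theorem 4.1.** *Assume (C1)–(C4).*

*(a) The exact center satisfies $\mu_H=\widetilde\mu+o(h^2)$.*

*(b) With $c_n=\mu_H$, the limit (2.2) holds, and so does*
$$
\sqrt N\,\big(J(\widehat F_E(x))-\mathcal P(c_n)\big)\xrightarrow{L}\mathcal N(0,\widetilde\Sigma).\tag{4.1}
$$
*If $Nh^4=O(1)$, both limits also hold with $c_n=\widetilde\mu$.*

*(c) For any nonrandom sequence $c_n\to\mu(x)$, the limit (2.2) holds if and only if $\sqrt N\,d_{c_n}\mathcal P(\mu_H-c_n)\to0$.*

The kernel may be signed, unbounded and of unbounded support. The bandwidths may have different orders, and $\Sigma(x)$ may be singular. The range $Nh^4=O(1)$ includes the usual choice $h_j\asymp n^{-1/(m+4)}$.

Part (c) identifies every case under (C1)–(C4) in which the printed center $\mu^\dagger$ is valid. For example, it is valid if $Nh^4\to0$, or if $m=1$ and $Nh^4=O(1)$.

**Remark 4.1.** Lin et al. (2015) assume that $f$ has bounded second derivatives. Such a density is bounded, as one sees by averaging Taylor's formula over a unit ball. If $M$ is compact, as in all their examples, (C3) and the condition on $\tau_L$ are then automatic.

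For general $M$, the condition on $\tau_L$ follows from a locally bounded conditional moment of any order above two. If $K$ has compact support, (C3) can be omitted. The proof then uses it only near $x$, where it follows from (C2) and (C4).

Failures like that of Example 3.3 are confined to a null set of points.

**Corollary 4.2.** *Assume (C1) and (C3). The conclusions of Theorem 4.1 hold at Lebesgue-almost every $x$ satisfying (C2), without (C4).*

## 5. Conclusion

The limit law of the extrinsic kernel estimate follows from one Taylor expansion, one characteristic function and the delta method. Exact centering separates the first two steps. The Gaussian fluctuation needs only $h\to0$ and $n|H|\to\infty$, and a further bandwidth restriction arises only when the center is approximated. We have not considered the integrated error, uniform convergence or local polynomial results of Lin et al. (2015).

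## Appendix

We use dominated convergence, the continuous mapping theorem (including Slutsky's lemma), and Lévy's continuity theorem. The last says that pointwise convergence of characteristic functions to that of a random vector implies convergence in distribution to that vector (Billingsley, 1995, Section 29).

### Proof of Theorem 4.1

In every integral, $u$ stands for $x+Hv$. Conditioning on $X$ and changing variables gives, for integrable $\psi(k,W)$,
$$
nE\,\psi(k,W)=N\int f(u)\,E_u\psi(K(v),W)\,dv.\tag{A.1}
$$
In particular $nEk=Nf_H$, where $f_H=\int K(v)f(u)\,dv$. Dominated convergence gives $f_H\to f(x)>0$, so $\mu_H$ is defined for large $n$.

*The center.* Let $g(w)=f(x+w)\{\mu(x+w)-\mu(x)\}$. By (C2),
$$
g(w)=\sum_j w_j\,f\,\partial_j\mu+\sum_{j,j'}w_jw_{j'}\Big(\partial_jf\,\partial_{j'}\mu+\tfrac12f\,\partial_j\partial_{j'}\mu\Big)+\|w\|^2\rho(w),
$$
where the coefficients are evaluated at $x$ and $\rho(w)\to\rho(0)=0$ as $w\to0$. By (C3), $g$ is bounded, and hence so is $\rho$.

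Put $w=Hv$ and integrate against $K$. Symmetry removes the linear terms and the terms with $j\ne j'$. By (A.1),
$$
f_H\{\mu_H-\mu(x)\}=\int K(v)g(Hv)\,dv=Z+\int K(v)\|Hv\|^2\rho(Hv)\,dv .
$$
The last integral is $o(h^2)$ by dominated convergence, since $\|Hv\|\le h\|v\|$. As $Z=O(h^2)$ and $f_H\to f(x)$, this proves (a). In particular $\mu_H\to\mu(x)$.

*The limit law.* Set
$$
S=\frac1{\sqrt N}\sum_\ell k_\ell(W_\ell-\mu_H),\qquad T=\frac1N\sum_\ell k_\ell ,
$$
so that $\sqrt N(\widehat F(x)-\mu_H)=S/T$ whenever $T\neq0$. Fix $t\in\mathbb R^D$ and $s\in\mathbb R$, and define the shifted residual
$$
\eta=t\cdot(W-\mu_H)+\frac{s}{\sqrt N}.
$$
Then $t\cdot S+sT$ is a sum of $n$ independent copies of $k\eta/\sqrt N$. Therefore
$$
Ee^{i(t\cdot S+sT)}=\Big(1+\frac{a_n}{n}\Big)^n,\qquad a_n=nE\big[e^{ik\eta/\sqrt N}-1\big].\tag{A.2}
$$
Write $e^{iz}=1+iz-\tfrac12z^2r(z)$ for real $z$. The function $r(z)=2\int_0^1(1-\theta)e^{i\theta z}d\theta$ is continuous, with $|r|\le1$ and $r(0)=1$. Since $E[k(W-\mu_H)]=0$, formula (A.1) gives the exact identity
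$$
\boxed{\,a_n=is\,f_H-\frac12\int K(v)^2f(u)\,E_u\Big[\eta^2\,r\big(K(v)\eta/\sqrt N\big)\Big]dv.\,}\tag{A.3}
$$
For large $n$ we have $\eta^2\le C(1+\|W\|^2)$, with $C$ independent of $n$. By (C3), the integrand is dominated by a constant multiple of $K(v)^2$.

To find its pointwise limit, fix $v$, so that $u\to x$. Then
$$
E_u\eta^2=t^T\Sigma(u)t+\Big(t\cdot(\mu(u)-\mu_H)+\frac s{\sqrt N}\Big)^2\longrightarrow t^T\Sigma(x)t .
$$
The factor $r$ does not change this limit. Indeed, fix $L\ge1$. On $\{\|W\|\le L\}$, the quantity $\eta^2|r-1|$ tends to zero uniformly. The complement contributes at most $4C\tau_L(u)$ to its expectation. By (C4), this bound vanishes on letting $n\to\infty$ and then $L\to\infty$.

Dominated convergence now gives
$$
a_n\longrightarrow a=is\,f(x)-\tfrac12f(x)\,t^T\Sigma(x)t\int K^2 .
$$
Thus (A.2) tends to $e^a$. By Lévy's theorem, $(S,T)\xrightarrow{L}(G,f(x))$, where $G\sim\mathcal N\big(0,f(x)\Sigma(x)\int K^2\big)$. Since $f(x)>0$, we have $P(T=0)\to0$, and division gives
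$$
\sqrt N\,(\widehat F(x)-\mu_H)\xrightarrow{L}\mathcal N(0,\bar\Sigma).\tag{A.4}
$$

*The projection.* Let $c_n$ be either center in (b). Then $\sqrt N(c_n-\mu_H)\to0$ by (a), so (A.4) holds with $c_n$ in place of $\mu_H$. Since $d_{c_n}\mathcal P\to A$, this gives (2.2).

With probability tending to one, $\widehat F(x)$ and $c_n$ lie in a ball about $\mu(x)$ on which $\mathcal P$ is continuously differentiable. On that event,
$$
\mathcal P(\widehat F(x))-\mathcal P(c_n)=\Big(\int_0^1 d_{c_n+\theta(\widehat F(x)-c_n)}\mathcal P\,d\theta\Big)(\widehat F(x)-c_n).
$$
The matrix in parentheses tends to $A$ in probability, which gives (4.1).

For (c), write the left side of (2.2) as
$$
d_{c_n}\mathcal P\big(\sqrt N(\widehat F(x)-\mu_H)\big)+\delta_n,\qquad \delta_n=\sqrt N\,d_{c_n}\mathcal P(\mu_H-c_n).
$$
The first term converges to $\mathcal N(0,\widetilde\Sigma)$, so $\delta_n\to0$ is sufficient. Conversely, if (2.2) holds, tightness forces the nonrandom sequence $\delta_n$ to be bounded. Any limit point of $\delta_n$ is then the mean of the limit law, and so equals zero. ∎

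### Proof of Corollary 4.2

For each $u$, $\tau_L(u)$ decreases to zero as $L\to\infty$. By the theorems of Lusin and Egorov, almost all of $\mathbb R^m$ is covered by countably many compact sets $\Gamma$ such that $\Sigma|_\Gamma$ is continuous and $\tau_L\to0$ uniformly on $\Gamma$.

Let $\lambda$ be Lebesgue measure. The strong density theorem (Saks, 1937, Chapter IV) says that, for almost every $x\in\Gamma$, the ratio $\lambda(I\setminus\Gamma)/\lambda(I)$ tends to zero as the diameter of an axis-parallel box $I$ centered at $x$ tends to zero. Fix such an $x$ satisfying (C2), and put $V_n=\{v:x+Hv\notin\Gamma\}$. Then $\lambda(V_n\cap[-R,R]^m)\to0$ for every $R$, and hence $\int_{V_n}K^2\to0$.

Condition (C4) was used only to find the pointwise limit of the integrand in (A.3). Let $\Delta_n(v)$ be that integrand minus $K(v)^2f(x)\,t^T\Sigma(x)t$. It is bounded in modulus by a constant multiple of $K(v)^2$, so $\int_{V_n}\Delta_n\to0$. Since (C4) holds along $\Gamma$, the earlier argument gives $\Delta_n(v)1\{v\notin V_n\}\to0$ for every $v$. Dominated convergence again yields $a_n\to a$, and the rest of the proof is unchanged. ∎
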